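\documentclass[10pt]{article}
\usepackage{mathrsfs,amsfonts,amssymb,amsmath,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Uad}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Od}{\mathbb{O}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\Large\bf Second order necessary conditions are sufficient for a class of nonconvex quantum stochastic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract }
We study control systems driven by fermion Brownian motion whose states and controls are odd self-adjoint operators. The drift is linear, the initial state is linear in the field, and the diffusion coefficients are scalars depending on $L^2$-norms of the control. Components of the control may be subject to norm bounds or to canonical anticommutation relations. The cost is a smooth, invariant, convex function of the anticommutators of the state and the control, and is in general nonconvex in the control. We prove that for these problems the second order necessary condition is equivalent to \emph{global} optimality. For bounded control sets, the optimality gap is at most a constant times the cube root of the amount by which the condition is violated. If the noise and the initial covariance are nondegenerate, the problem reduces exactly to a convex problem for covariance matrices. For unconstrained problems with additive noise, and costs built from a polynomial potential $\psi(s^2)$ and arbitrary quadratic forms, the equivalence holds precisely when $\psi$ is convex on $[0,\infty)$. With classical Brownian motion it holds only when $\psi$ is affine.

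\section{Introduction}\label{Intro}
Let $\K=L^2(\mathbb R^+;\mathbb R^d)$, and let $\Psi(f)$, $f\in\K$, be the fermion field on the anti-symmetric Fock space over the complexification of $\K$ \cite{BSW,PX}. The operators $\Psi(f)$ are self-adjoint and satisfy
\begin{equation}\label{CAR}
\Psi(f)\Psi(f')+\Psi(f')\Psi(f)=2\langle f,f'\rangle .
\end{equation}
They generate a von Neumann algebra $\Cl$, on which the vacuum state $m$ is a faithful normal trace. We write $L^p(\Cl)$ for the associated spaces, with $\|a\|_p=m(|a|^p)^{1/p}$, and $\|a\|_\infty$ for the operator norm. Let $\K_t$ consist of the functions supported in $[0,t]$, and let $\Cl_t$ be generated by $\Psi(\K_t)$. The fermion Brownian motions are $W_\mu(t)=\Psi(\chi_{[0,t]}\mathbf e_\mu)$, $1\le\mu\le d$.

Every orthogonal operator $O$ on $\K$ induces an automorphism $\alpha_O$ of $\Cl$ with $\alpha_O\Psi(f)=\Psi(Of)$. It preserves $m$ and is isometric on each $L^p(\Cl)$. The parity operator is $\Upsilon=\alpha_{-I}$, and $a$ is even or odd according as $\Upsilon a=a$ or $\Upsilon a=-a$.

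Fix $p\in[4,\infty)$, $q=p/2$ and $0\le t_0<T$. Let $\Od^r$ be the real Banach space of columns $z=(z_1,\dots,z_r)$ of odd self-adjoint elements of $L^p(\Cl)$. For columns and matrices of operators, $\|\cdot\|_p$ is the Euclidean norm of the $L^p$-norms of the entries, and $m$ and $\alpha_O$ act entrywise. Put $\LL^r=L^p(t_0,T;\Od^r)$, with norm $\|\cdot\|_\LL$. The \emph{anticommutator matrix} of $z$ is
\[
\Gamma(z):=\Big(\tfrac12(z_iz_l+z_lz_i)\Big)_{i,l=1}^r .
\]
It belongs to the real Banach space $\mathbb E^r$ of symmetric $r\times r$ matrices with even self-adjoint entries in $L^q(\Cl)$. Given $U\subset\Od^k$, the admissible controls are
\[
\Uad:=\{u\in\LL^k:\ u(t)\in U\cap L^p(\Cl_t)^k\ \text{for a.e. }t\}.
\]
We consider the system
\begin{equation}\label{system}
\left\{
\begin{aligned}
&dx(t)=\{A(t)x(t)+B(t)u(t)\}dt+\sum_{\mu=1}^d b_\mu(t)\,\sigma_\mu(t,u(t))\,dW_\mu(t)\quad\text{in }[t_0,T],\\
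&x(t_0)=x_0,
\end{aligned}\right.
\end{equation}
in $\Od^n$, where $\sigma_\mu(t,u)=(1+\|C_\mu(t)u\|_2^2)^{1/2}$, with the cost functional
\begin{equation}\label{cost}
\J(u)=\int_{t_0}^TL\big(t,\Gamma(x(t),u(t))\big)dt+g\big(\Gamma(x(T))\big).
\end{equation}
The noise is additive when $C_\mu=0$. Otherwise its intensity grows with the variance of the control, as in finite signal-to-noise models \cite{SS}.

\medskip
\noindent\textbf{Problem (QOP).} Minimize $\J$ over $\Uad$.
\medskip

\noindent By an \emph{optimal control} we always mean a global minimizer.

Second order necessary conditions for classical stochastic control are developed in \cite{BS,ZZ,FZZ}, among other works. For systems driven by fermion Brownian motion, Pontryagin-type principles are studied in \cite{WW1,WW2} and linear quadratic problems in \cite{WWZ}. P.~Wang and S.~Wang \cite{WW} derived an integral-type second order necessary condition, with the aim of singling out the true optima among the controls that pass the first order test. This raises the question whether a second order condition can accomplish that task. Classical experience suggests that it cannot. Two coupled double wells already have a local minimum that is not global, and quadratic minimization under the constraints $u_i^2=1$ contains the maximum cut problem.

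Local conditions are known to imply global optimality in some finite-dimensional problems. These include low-rank factorizations of semidefinite programs \cite{BM,JBAS}, for which there are also bounds in terms of the violation of the second order condition \cite{MMMO}, and optimization over linear policies in linear quadratic control \cite{FGKM,ZT}. In the first case the problem depends only on a numerical Gram matrix, and in the second the controller is assumed to be linear. In Problem (QOP) the control is an arbitrary adapted odd process, and the cost and the constraints may depend on its spectral distribution. We know of no earlier result of this kind for nonconvex quantum stochastic control.

We answer the question affirmatively under assumptions (H1)--(H4) below. These require that $x_0$ be linear in the field, that $U$ be given by componentwise norm bounds and blocks of anticommutation relations, and that $L(t,\cdot)$ and $g$ be smooth, invariant and convex \emph{as functions of $\Gamma$}. They admit indefinite quadratic forms, double wells and the constraints $u_i^2=1$, that is, the data of the classical obstructions just mentioned. Theorem \ref{main} shows that every control satisfying the second order necessary condition is optimal. It also shows that, when $U$ is bounded,
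\[
\J(u)-\inf_{\Uad}\J\le\cC\,\varepsilon(u)^{1/3}\qquad\text{for all }u\in\Uad,
\]
where $\varepsilon(u)$ measures the violation of that condition. Neither regularity of $u$, nor nondegeneracy of the noise, nor existence of an optimal control is assumed. Nonlinear drifts and operator-valued diffusion coefficients are not covered, and we do not claim that the exponent $1/3$ is optimal.

The proof has three ingredients. First, odd operators built from disjoint modes anticommute, so rotating a trajectory towards an independent copy of a competitor moves $\Gamma$ along a segment. Rotation of independent copies is familiar from work on Gaussian extremizers \cite{Lieb,GN}, and the use of an unoccupied direction goes back to \cite{BM,JBAS}. Next, this rotation also changes the driving noise, and undoing the change by an automorphism is not a differentiable operation on $L^p(\Cl)$. We undo it only on finitely many modes per time step, by adapted inner automorphisms, and estimate the error by a martingale inequality. Finally, rapidly oscillating modes bring the independent copy back into the given filtration, and a dilation keeps the constraints exact.

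Section \ref{Pre} contains the assumptions, the second order condition and some auxiliary facts. Section \ref{Main} proves the main theorem. In Section \ref{Further} we construct optimal controls for nondegenerate data and show that the convexity assumption is sharp in a natural family of costs.

\section{Preliminaries}\label{Pre}
We impose the following assumptions on \eqref{system} and \eqref{cost}.
\begin{description}
\item[(H1)] $A,B,b_\mu,C_\mu$ are bounded measurable real matrix functions of sizes $n\times n$, $n\times k$, $n\times1$ and $k\times k$. Moreover, $x_0=(\Psi(f_1),\dots,\Psi(f_n))$ with $f_i\in\K_{t_0}$.
\item[(H2)] The indices $1,\dots,k$ are partitioned into possibly empty sets $\mathsf F,\mathsf B,\mathsf A_1,\dots,\mathsf A_s$. The set $U$ consists of those $u\in\Od^k$ for which
\[
\|u_i\|_\infty\le1\quad(i\in\mathsf B),\qquad u_iu_l+u_lu_i=2\delta_{il}\quad(i,l\in\mathsf A_j,\ 1\le j\le s).
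\]
The indices in $\mathsf F$ are called free.
\item[(H3)] $L:[t_0,T]\times\mathbb E^{n+k}\to\mathbb R$ is measurable in $t$, and $g:\mathbb E^n\to\mathbb R$. For $\Phi=L(t,\cdot),g$, the map $\Phi$ is twice continuously Fr\'echet differentiable and, uniformly in $t$,
\[
|\Phi(0)|+\|\Phi'(0)\|\le\cC,\qquad\|\Phi''(G)\|\le\cC(1+\|G\|_q)^{q-2}.
\]
\item[(H4)] For $\Phi=L(t,\cdot),g$, we have $\Phi\circ\alpha_O=\Phi$ for every orthogonal $O$, and $\Phi$ is convex on the closed convex hull of the range of $\Gamma$.
\end{description}
Assumptions (H3) and (H4) hold for the finite sums
\begin{equation}\label{examples}
\Phi(G)=\sum_jm\big(\psi_j(\tr Q_jG)\big),\qquad\text{for which}\quad\Phi(\Gamma(z))=\sum_jm\big(\psi_j(z^\top Q_jz)\big).
\end{equation}
Here $Q_j$ is a real symmetric matrix and $\psi_j$ is a polynomial of degree at most $q$ that is convex on $\mathbb R$, or merely on $[0,\infty)$ if $Q_j\ge0$. This follows from H\"older's inequality and the convexity of $a\mapsto m(\psi(a))$ for convex $\psi$ \cite{Petz}. Examples are $m(z^\top Qz)$ with $Q$ indefinite, the double well $m((z_i^2-1)^2)$, and the penalty $\|\Gamma(x)-I\|_2^2$ for violating the canonical anticommutation relations.

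Since $\Gamma(Ez)=E\Gamma(z)E^\top$ for real matrices $E$, multiplying $x$ by the inverse fundamental matrix of $A$ preserves (H1)--(H4). \emph{Until the end of Section \ref{Main} we therefore take $A=0$.} The state is then
\begin{equation}\label{state}
x_u(t)=\int_{t_0}^tB(s)u(s)ds+\Psi(\chi_{[0,t]}h_u),
\end{equation}
where $h_u\in\K_T^n$ equals $(f_1,\dots,f_n)$ on $[0,t_0]$, and on $(t_0,T]$ is the $n\times d$ matrix with columns $b_\mu(t)\sigma_\mu(t,u(t))$. The field and all operators on $\K$ act on the $n$ rows separately. By \eqref{CAR}, $\|\Psi(f)\|_p=\|\Psi(f)\|_\infty=\|f\|$.

Formula \eqref{state} defines $x_u$ and $\J(u)$ for every $u\in\LL^k$, adapted or not. We write $\J(u)=\F(\bz_u)$, where $\bz_u=((x_u,u),x_u(T))$ and
\[
\F(z,a)=\int_{t_0}^TL(t,\Gamma(z(t)))dt+g(\Gamma(a)),\qquad(z,a)\in\mathbb X:=\LL^{n+k}\times\Od^n .
\]

A family $a^\theta$ in a Banach space, defined for real $\theta$ near $0$, has the \emph{jet} $(a,a_1,a_2)$ if $a^0=a$ and $a^\theta=a+\theta a_1+\frac12\theta^2a_2+o(\theta^2)$.

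\begin{lem}\label{jets}
Assume {\rm(H1)} and {\rm(H3)}. Let $\Xi$ be either $\F:\mathbb X\to\mathbb R$ or the map $u\mapsto h_u$ from $\LL^k$ to $\K_T^n$. If $a^\theta$ has the jet $(a,a_1,a_2)$, then $\Xi(a^\theta)$ has the jet
\[
\big(\Xi(a),\ \Xi'(a)a_1,\ \Xi'(a)a_2+\Xi''(a)(a_1,a_1)\big),
\]
which depends continuously on $(a,a_1,a_2)$. The linear map $\Xi'(a)$ and the bilinear map $\Xi''(a)$ are bounded uniformly for $a$ in bounded sets.
\end{lem}
\begin{proof}
The first two derivatives of $z\mapsto\Phi(\Gamma(z))$ are bounded by $\cC(1+\|z\|_p)^{p-1}$ and $\cC(1+\|z\|_p)^{p-2}$. The first two derivatives of $\sigma_\mu(t,\cdot)$ are bounded. Define $\Xi'$ and $\Xi''$ by differentiating at each time. H\"older's inequality and $p\ge4$ give the asserted bounds and show that $\Xi$ is locally Lipschitz. We may thus discard the term $o(\theta^2)$ in $a^\theta$, and the expansion follows from Taylor's formula and dominated convergence. Continuity also follows by dominated convergence, because a convergent sequence in $\LL^r$ has a subsequence converging a.e.\ with an $L^p$ majorant.
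\end{proof}

By \eqref{state} and Lemma \ref{jets}, if $u^\theta$ has the jet $(u,u_1,u_2)$ in $\LL^k$, then $\J(u^\theta)$ has a jet whose last entry is of the form
\[
\J_2(u;u_1,u_2)=\J'(u)u_2+\J''(u)(u_1,u_1).
\]

\begin{defn}\label{SOC}
An \emph{admissible arc} through $u\in\Uad$ is a family $u^\theta\in\Uad$ with a jet $(u,u_1,u_2)$ in $\LL^k$. The control $u$ satisfies the \emph{second order necessary condition} if $\J_2(u;u_1,u_2)\ge0$ for every such arc. Its \emph{defect} is
\[
\varepsilon(u):=\sup\{-\J_2(u;u_1,u_2)\},
\]
the supremum being taken over admissible arcs through $u$ with $\|u_1\|_\LL^2+\|u_2\|_\LL\le1$.
\end{defn}
The constant arc shows that $\varepsilon(u)\ge0$. Rescaling $\theta$ gives, for every admissible arc,
\begin{equation}\label{defect}
-\J_2(u;u_1,u_2)\le\varepsilon(u)\big(\|u_1\|_\LL^2+\|u_2\|_\LL\big).
\end{equation}
Hence the condition is equivalent to $\varepsilon(u)=0$. Every optimal control satisfies it. When all indices are free, it says that $\J'(u)=0$ and $\J''(u)\ge0$ on $\Uad$. This positivity of the second variation is what \cite[Theorem 3.2]{WW} expresses through adjoint equations. Under constraints, the term $u_2$ accounts for the curvature of $U$, as in \cite{FZZ}; see Remark \ref{needed}.

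The next lemma follows from the noncommutative Burkholder--Gundy inequality and the triangle inequality in $L^{p/2}(\Cl)$.

\begin{lem}\textnormal{\cite[Theorem 2.1]{PX}}\label{martingale}
Let $(\mathscr N_j)$ be a finite increasing sequence of von Neumann subalgebras of $\Cl$. If $a_j\in L^p(\mathscr N_j)$ and $m(ca_j)=0$ for all $c\in\mathscr N_{j-1}$, then
\[
\Big\|\sum_ja_j\Big\|_p\le\cC_p\Big(\sum_j\|a_j\|_p^2\Big)^{1/2}.
\]
\end{lem}

Let $S$ be the orthogonal involution of $\K$ that exchanges $[0,T]$ and $[T,2T]$ by translation, and write $\tilde a=\alpha_Sa$. Let $R_\nu$ be multiplication by $\operatorname{sgn}\sin(2^\nu\pi t)$. The operators $R_\nu$ are orthogonal, converge weakly to $0$, and satisfy $\alpha_{R_\nu}\Cl_t=\Cl_t$.

\begin{lem}\label{copies}
{\rm(i)} If $z,w\in\Od^r$ have entries in $L^p(\Cl_T)$, then every $z_i$ anticommutes with every $\tilde w_l$. Consequently,
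\begin{equation}\label{segment}
\Gamma(z\cos\theta+\tilde w\sin\theta)=\cos^2\theta\,\Gamma(z)+\sin^2\theta\,\alpha_S\Gamma(w).
\end{equation}
{\rm(ii)} There are orthogonal operators $O_\nu$ with $O_\nu f\to f$ and $O_\nu R_\nu f\to Sf$ for all $f\in\K_T$. For $a\in L^p(\Cl_T)$ we have $\alpha_{O_\nu}a\to a$ and $\alpha_{O_\nu}\alpha_{R_\nu}a\to\tilde a$ in $L^p(\Cl)$.
\end{lem}
\begin{proof}
Polynomials in $\Psi(\K_T)$ are dense in $L^p(\Cl_T)$. For odd polynomials, (i) follows from \eqref{CAR} and $\K_T\perp S\K_T$, and the general case follows by density.

For (ii), let $(e_l)$ be an orthonormal basis of $\K_T$. For fixed $r$, the Gram matrix of $e_1,\dots,e_r,R_\nu e_1,\dots,R_\nu e_r$ tends to the identity, so Gram--Schmidt orthonormalization changes these vectors by $o(1)$. Choose an orthogonal operator that maps the resulting system to $e_1,\dots,e_r,Se_1,\dots,Se_r$. Letting $r$ tend to infinity sufficiently slowly with $\nu$ gives $O_\nu$. The last assertion holds for polynomials, and hence in general because the automorphisms are isometries.
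\end{proof}

\section{Main result}\label{Main}
We first show that one point of $U$ can be rotated towards another without leaving $U$, even when the two do not anticommute.

\begin{lem}\label{mixing}
Assume {\rm(H2)}. There are $L^p$-continuous maps $\rho^\theta:U\times U\to U$, $|\theta|\le1$, and $\rho_1,\rho_2:U\times U\to\Od^k$ with the following properties.
\begin{itemize}
\item[\rm(a)] They commute with every $\alpha_O$, and $\rho^\theta(a,c)$ has entries in $L^p(\Cl_t)$ whenever $a$ and $c$ do.
\item[\rm(b)] With $\ell=1+\|a\|_p+\|c\|_p$, we have $\|\rho_i(a,c)\|_p\le\cC\ell$ and
\[
\|\rho^\theta(a,c)-a-\theta\rho_1(a,c)-\tfrac12\theta^2\rho_2(a,c)\|_p\le\cC\ell|\theta|^3 .
\]
If no index is free, then also $\|\rho^\theta(a,c)-a\|_\infty\le\cC|\theta|$.
\item[\rm(c)] If every $a_i$ anticommutes with every $c_l$, then $\rho^\theta(a,c)=a\cos\theta+c\sin\theta$.
\end{itemize}
\end{lem}
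\begin{proof}
For $i\in\mathsf F$, let the $i$th component be $a_i\cos\theta+c_i\sin\theta$.

For $i\in\mathsf A_j$, let it be $e^{\theta\kappa}a_ie^{-\theta\kappa}$, where $\kappa=\frac14\sum_{l\in\mathsf A_j}[c_l,a_l]$. Since $\kappa$ is even and skew-adjoint, oddness and the relations of the block are preserved. Under the hypothesis of (c) we have $[\kappa,a_i]=c_i$ and $[\kappa,c_i]=-a_i$, which gives the rotation.

For $i\in\mathsf B$, put $a'=(1-a_i^2)^{1/2}$ and $c'=(1-c_i^2)^{1/2}$, and form the Halmos dilations
\[
\hat a=\begin{pmatrix}a_i&a'\\a'&-a_i\end{pmatrix},\qquad
\hat c=\begin{pmatrix}c_i&-\mathrm ic'\\\mathrm ic'&-c_i\end{pmatrix}.
\]
These are self-adjoint unitaries. Let $\kappa=\frac14[\hat c,\hat a]$, and take as $i$th component the upper left entry of $e^{\theta\kappa}\hat ae^{-\theta\kappa}$. It is a self-adjoint contraction. It is odd, because the automorphism that applies $\Upsilon$ entrywise and changes the signs of the off-diagonal entries sends $\hat a,\hat c$ to $-\hat a,-\hat c$. If $a_i$ and $c_i$ anticommute, then $[a',c_i]=[a_i,c']=[a',c']=0$. Hence $\hat a$ and $\hat c$ anticommute, and $e^{\theta\kappa}\hat ae^{-\theta\kappa}=\hat a\cos\theta+\hat c\sin\theta$. This proves (c).

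Let $\rho_1,\rho_2$ be the first two derivatives at $\theta=0$. Then (a) is clear, and (b) holds because $\|\kappa\|_\infty\le k$. Continuity holds because, on sets bounded in operator norm, multiplication is jointly $L^p$-continuous, and so is continuous functional calculus by polynomial approximation.
\end{proof}

We can now state the main theorem.

\begin{thm}\label{main}
Assume {\rm(H1)--(H4)}. For every $M>0$ there is a constant $\cC_M$ such that
\begin{equation}\label{errorbound}
\J(u)-\J(v)\le\cC_M\,\varepsilon(u)^{1/3}
\end{equation}
whenever $u,v\in\Uad$ satisfy $\|u\|_\LL\le M$, $\|v\|_\LL\le M$, and $\|C_\mu(t)v(t)\|_2\le M$ for all $\mu$ and a.e.\ $t$. Moreover:
\begin{itemize}
\item[\rm(i)] A control is optimal for {\rm Problem (QOP)} if and only if it satisfies the second order necessary condition.
\item[\rm(ii)] Every sequence in $\Uad$ that is bounded in $\LL^k$ and whose defects tend to $0$ is minimizing.
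\item[\rm(iii)] If no index is free, then $\J(u)-\inf_\Uad\J\le\cC\varepsilon(u)^{1/3}$ for all $u\in\Uad$, and every local minimizer with respect to the norm $\operatorname{ess\,sup}_t\|u(t)\|_\infty$ is optimal.
\end{itemize}
\end{thm}

\begin{proof}
Fix $u,v$ as in the statement and an integer $N\ge1$. The constants $\cC$ below depend only on the data and on $M$. In Steps 1--4 we construct and estimate an arc that uses the modes in $[T,2T]$ and is therefore not adapted. Step 5 replaces it by admissible arcs.

\medskip
\textbf{Step 1.} We define the arc. Write $x=x_u$, $y=x_v$ and $h=h_u$. Let $\Lambda$ be the operator on $\K_T$ that is the identity on $[0,t_0]$ and multiplies by
\[
\operatorname{diag}\big(\sigma_\mu(t,v(t))/\sigma_\mu(t,u(t))\big)_{\mu=1}^d
\]
on $(t_0,T]$. It is symmetric, $\|\Lambda\|\le(1+M^2)^{1/2}$, and $h_v=\Lambda h$.

Put $\delta=(T-t_0)/N$, $t_j=t_0+j\delta$, $I_0=[0,t_0]$, and $I_j=(t_{j-1},t_j]$ for $1\le j\le N$. Write $\chi_j=\chi_{I_j}$. For $0\le j\le N$, let $E_j$ be spanned by the rows of $\chi_jh$, $\chi_j\Lambda h$ and $\chi_j\Lambda^2h$, so that $\dim E_j\le3n$. The compression $\Lambda_j$ of $\Lambda$ to $E_j$ satisfies
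\begin{equation}\label{krylov}
\Lambda_j\chi_jh=\chi_j\Lambda h,\qquad\Lambda_j^2\chi_jh=\chi_j\Lambda^2h .
\end{equation}
Choose an orthonormal basis $(e_{jl})_l$ of $E_j$ with $\Lambda_je_{jl}=\lambda_{jl}e_{jl}$, and set
\begin{equation}\label{generator}
K_j=\frac14\sum_l\lambda_{jl}\,[\Psi(e_{jl}),\Psi(Se_{jl})],\qquad\partial_ja=[K_j,a].
\end{equation}
The operator $K_j$ is even and skew-adjoint, and $\|K_j\|_\infty\le\cC$. Thus $\partial_j$ has norm at most $\cC$ on $L^p(\Cl)$. By \eqref{CAR}, $\partial_j\Psi(f)=\Psi(\Omega_jf)$, where $\Omega_j$ vanishes on $(E_j\oplus SE_j)^\perp$ and
\begin{equation}\label{Omega}
\Omega_je=-S\Lambda_je,\qquad\Omega_jSe=\Lambda_je\qquad(e\in E_j).
\end{equation}
The $\Omega_j$ are skew-symmetric and act on mutually orthogonal subspaces. Hence the $K_j$ commute with each other, and $e^{\theta\partial_j}=\alpha_{\exp(\theta\Omega_j)}$.

For $t\in I_j$, $j\ge1$, let $K(t)=K_0+\dots+K_{j-1}$ and
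\begin{equation}\label{arc}
\hat u^\theta(t)=e^{\theta K(t)}\big(u(t)\cos\theta+\tilde v(t)\sin\theta\big)e^{-\theta K(t)} .
\end{equation}
This family has a jet $(u,\hat u_1,\hat u_2)$ in $\LL^k$. On $I_j$, with $\partial=\partial_0+\dots+\partial_{j-1}$,
\[
\hat u_1=\partial u+\tilde v,\qquad\hat u_2=\partial^2u+2\partial\tilde v-u .
\]

\textbf{Step 2.} We claim that
\begin{equation}\label{size}
\|\hat u_1\|_\LL^2+\|\hat u_2\|_\LL\le\cC N .
\end{equation}
Let $\mathscr M_{-1}=\Cl_T$, and for $i\ge0$ let $\mathscr M_i$ be generated by $\Cl_T$ and $\alpha_S\Cl_{t_i}$. If $a\in L^p(\mathscr M_{i-1})$, then $\partial_ia\in L^p(\mathscr M_i)$. The automorphism induced by a change of sign on $I_i+T$ fixes $\mathscr M_{i-1}$ pointwise and sends $K_i$ to $-K_i$. Therefore $m(c\,\partial_ia)=0$ for $c\in\mathscr M_{i-1}$.

For $a\in L^p(\Cl_T)$, Lemma \ref{martingale} now gives $\|\sum_{i<j}\partial_ia\|_p\le\cC\sqrt N\|a\|_p$ for every $j$. The same bound holds for $\tilde a$, since $\alpha_SK_i=-K_i$. Furthermore,
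\[
\partial^2a=\sum_{i<j}\partial_i^2a+2\sum_{i<j}\partial_i\Big(\sum_{l<i}\partial_la\Big).
\]
The first sum has norm at most $\cC N\|a\|_p$ by the triangle inequality. So does the second, by Lemma \ref{martingale} and the preceding bound, because the inner sum lies in $L^p(\mathscr M_{i-1})$. Applying these estimates to the entries of $u(t)$ and $v(t)$ proves \eqref{size}.

\medskip
\textbf{Step 3.} We compare the state $\hat x^\theta$ of $\hat u^\theta$ with $x\cos\theta+\tilde y\sin\theta$. By \eqref{segment},
\[
\|C_\mu\hat u^\theta\|_2^2=\cos^2\theta\,\|C_\mu u\|_2^2+\sin^2\theta\,\|C_\mu v\|_2^2 .
\]
Hence $h^\theta:=h_{\hat u^\theta}=(\cos^2\theta+\Lambda^2\sin^2\theta)^{1/2}h$, which has the jet $(h,0,\Lambda^2h-h)$. By \eqref{krylov} and \eqref{Omega}, $-\Omega_i\chi_ih=S\chi_i\Lambda h$ and $\Omega_i^2\chi_ih=-\chi_i\Lambda^2h$. Thus $e^{-\theta\Omega_i}\chi_ih^\theta$ has the jet $(\chi_ih,\,S\chi_i\Lambda h,\,-\chi_ih)$. In other words,
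\begin{equation}\label{noise}
e^{-\theta\partial_i}\Psi(\chi_ih^\theta)=\Psi(\chi_ih_u)\cos\theta+\Psi(S\chi_ih_v)\sin\theta+o(\theta^2).
\end{equation}

Let $\beta_j^\theta=e^{-\theta(\partial_0+\dots+\partial_j)}$, and define the errors
\begin{align*}
\xi_j^\theta&=\beta_j^\theta\hat x^\theta(t_j)-x(t_j)\cos\theta-\tilde y(t_j)\sin\theta,&&0\le j\le N,\\
\xi^\theta(t)&=\beta_{j-1}^\theta\hat x^\theta(t)-x(t)\cos\theta-\tilde y(t)\sin\theta,&&t\in I_j,\ 1\le j\le N .
\end{align*}
They vanish at $\theta=0$. We claim that \emph{all entries of the jets of $\xi_j^\theta$ in $\Od^n$, and of $\xi^\theta(\cdot)$ in $\LL^n$, have norm at most $\cC\sqrt\delta$.}

Let $\mathscr D_i$ be generated by $\Cl_{t_i}$ and $\alpha_S\Cl_{t_i}$. Then $K_i\in\mathscr D_i$, and $\partial_l$ vanishes on $L^p(\mathscr D_i)$ for $l>i$. For $i\ge1$ put $a_i=\int_{I_i}Bu\,dt$ and $c_i=\int_{I_i}Bv\,dt$. Since $u$ and $v$ are adapted, $a_i$ and $\tilde c_i$ have entries in $L^p(\mathscr D_i)$. Consequently, for $1\le i\le j$,
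\[
\beta_j^\theta\int_{I_i}B\hat u^\theta dt=e^{-\theta\partial_i}(a_i\cos\theta+\tilde c_i\sin\theta).
\]
Also $\beta_j^\theta\Psi(\chi_ih^\theta)=e^{-\theta\partial_i}\Psi(\chi_ih^\theta)$ for $0\le i\le j$. From \eqref{state} and \eqref{noise} we obtain
\begin{align*}
\xi_j^\theta&=\sum_{i=1}^j(e^{-\theta\partial_i}-1)(a_i\cos\theta+\tilde c_i\sin\theta)+o(\theta^2)\\
&=-\theta\sum_{i=1}^j\partial_ia_i+\frac{\theta^2}2\sum_{i=1}^j\partial_i(\partial_ia_i-2\tilde c_i)+o(\theta^2).
\end{align*}
If $a\in L^p(\mathscr D_i)$ and $c\in\mathscr D_{i-1}$, then $m(c\,\partial_ia)=-m((\partial_ic)a)=0$. So Lemma \ref{martingale} applies to both sums, and bounds them by
\[
\cC\Big(\sum_i\big(\|a_i\|_p^2+\|c_i\|_p^2\big)\Big)^{1/2}\le\cC\Big(\delta\int_{t_0}^T\big(\|u\|_p^2+\|v\|_p^2\big)dt\Big)^{1/2}\le\cC\sqrt\delta .
\]

Now let $t\in I_j$ and $\chi=\chi_{(t_{j-1},t]}$. The drift terms over $(t_{j-1},t]$ cancel exactly, and $\beta_{j-1}^\theta$ fixes $\Psi(\chi h^\theta)$. Hence
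\[
\xi^\theta(t)=\xi_{j-1}^\theta+\Psi\big(\chi h^\theta-\chi h\cos\theta-S\chi\Lambda h\sin\theta\big).
\]
The last term has the jet $(0,-\Psi(S\chi\Lambda h),\Psi(\chi\Lambda^2h))$, whose entries are bounded by $\cC\|\chi_jh\|$. By H\"older's inequality,
\[
\sum_{j=1}^N\delta\,\|\chi_jh\|^p\le\delta^{p/2}\int_{t_0}^T|h(t)|^pdt\le\cC\delta^{p/2}.
\]
This proves the claim.

\medskip
\textbf{Step 4.} We show that
\begin{equation}\label{descent}
\J_2(u;\hat u_1,\hat u_2)\le-2\big(\J(u)-\J(v)\big)+\cC N^{-1/2}.
\end{equation}
Let $\zeta^\theta=\bz_u\cos\theta+\tilde\bz_v\sin\theta\in\mathbb X$. By \eqref{segment} and (H4),
\[
\F(\zeta^\theta)\le\J(u)-\sin^2\theta\,\big(\J(u)-\J(v)\big).
\]
The left side is even in $\theta$ and equals $\J(u)$ at $\theta=0$. Hence the last entry of its jet is at most $-2(\J(u)-\J(v))$.

Apply the invariance in (H4) with $\beta_{j-1}^\theta$ to the running cost on $I_j$, and with $\beta_N^\theta$ to the terminal cost. This gives
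\[
\J(\hat u^\theta)=\F(\zeta^\theta+\mathbf r^\theta),\qquad\mathbf r^\theta=\big((\xi^\theta(\cdot),0),\ \xi_N^\theta\big).
\]
The jet $(\bz_u,\tilde\bz_v,-\bz_u)$ of $\zeta^\theta$ is bounded by $\cC$. By Step 3, the jet $(0,\mathbf r_1,\mathbf r_2)$ of $\mathbf r^\theta$ is bounded by $\cC\sqrt\delta$. By Lemma \ref{jets}, adding $\mathbf r^\theta$ changes the last entry of the jet of $\F(\zeta^\theta)$ by at most $\cC(\|\mathbf r_1\|+\|\mathbf r_1\|^2+\|\mathbf r_2\|)\le\cC\sqrt\delta$. This is \eqref{descent}.

\medskip
\textbf{Step 5.} Define $K^\nu(t)$ in the same way as $K(t)$, with $R_\nu$ in place of $S$ in \eqref{generator}. It is an even skew-adjoint element of $\Cl_t$. Put $v^\nu=\alpha_{R_\nu}v\in\Uad$ and
\[
u^{\nu,\theta}(t)=e^{\theta K^\nu(t)}\rho^\theta\big(u(t),v^\nu(t)\big)e^{-\theta K^\nu(t)} .
\]
Conjugation by an even unitary preserves $U$. By Lemma \ref{mixing}, $u^{\nu,\theta}$ is therefore an admissible arc through $u$, and its jet is given by
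\begin{align*}
u_1^\nu&=[K^\nu,u]+\rho_1(u,v^\nu),\\
u_2^\nu&=[K^\nu,[K^\nu,u]]+2[K^\nu,\rho_1(u,v^\nu)]+\rho_2(u,v^\nu).
\end{align*}

Let $\gamma_\nu=\alpha_{O_\nu}$, with $O_\nu$ from Lemma \ref{copies}, and let $\nu\to\infty$ with $N$ fixed. Then $\gamma_\nu K^\nu(t)\to K(t)$ in operator norm, uniformly in $t$. For a.e.\ $t$ we have $\gamma_\nu u(t)\to u(t)$ and $\gamma_\nu v^\nu(t)\to\tilde v(t)$ in $L^p$. By Lemma \ref{mixing}(c), $\rho_1(u,\tilde v)=\tilde v$ and $\rho_2(u,\tilde v)=-u$. Continuity of $\rho_1,\rho_2$, properties (a) and (b), and dominated convergence now give
\begin{equation}\label{jetlimit}
(\gamma_\nu u,\gamma_\nu u_1^\nu,\gamma_\nu u_2^\nu)\to(u,\hat u_1,\hat u_2)\quad\text{in }(\LL^k)^3 .
\end{equation}

The function $h_w$ does not change when $\gamma_\nu$ is applied to $w$. By Lemma \ref{jets} and \eqref{jetlimit}, the jet of $h_{u^{\nu,\theta}}$ thus converges to that of $h^\theta$. Moreover,
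\[
\gamma_\nu x_{u^{\nu,\theta}}(t)=\int_{t_0}^tB\,\gamma_\nu u^{\nu,\theta}ds+\Psi\big(O_\nu\chi_{[0,t]}h_{u^{\nu,\theta}}\big),
\]
and $O_\nu\to I$ strongly on $\K_T$. So the jet of the left side converges to that of $\hat x^\theta(t)$, for every $t$ and with a uniform bound. It follows that the jet of $\gamma_\nu\bz_{u^{\nu,\theta}}$ converges in $\mathbb X$ to that of $\bz_{\hat u^\theta}$. Since $\F\circ\gamma_\nu=\F$, Lemma \ref{jets} yields
\begin{equation}\label{transfer}
\J_2(u;u_1^\nu,u_2^\nu)\to\J_2(u;\hat u_1,\hat u_2).
\end{equation}
Also $\|u_i^\nu\|_\LL\to\|\hat u_i\|_\LL$ by \eqref{jetlimit}. Apply \eqref{defect} to $u^{\nu,\theta}$, pass to the limit, and use \eqref{size} and \eqref{descent}. We obtain
\begin{equation}\label{final}
2\big(\J(u)-\J(v)\big)\le\cC\big(N\varepsilon(u)+N^{-1/2}\big)\qquad\text{for all }N\ge1 .
\end{equation}

\textbf{Step 6.} If $\varepsilon(u)=0$, let $N\to\infty$ in \eqref{final}. If $0<\varepsilon(u)\le1$, take $N=\lceil\varepsilon(u)^{-2/3}\rceil$. If $\varepsilon(u)>1$, use $|\J(u)|+|\J(v)|\le\cC$. In each case \eqref{errorbound} follows.

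The controls $v$ with $\operatorname{ess\,sup}_t\|v(t)\|_p<\infty$ are dense in $\Uad$: one may set the free components equal to zero at the times where they are large. Since $\J$ is continuous, these controls suffice to compute $\inf_\Uad\J$. Applying \eqref{errorbound} to each of them proves (ii) and the sufficiency in (i). Necessity was noted after Definition \ref{SOC}.

If no index is free, a single $M$ serves for all $u$ and $v$, which gives the first part of (iii). In that case $u^{\nu,\theta}\to u$ in operator norm, uniformly in $t$, as $\theta\to0$. At a local minimizer for that norm we therefore have $\J_2(u;u_1^\nu,u_2^\nu)\ge0$. Then \eqref{transfer} and \eqref{descent}, with $N\to\infty$, give $\J(u)\le\J(v)$ for every $v\in\Uad$.
\end{proof}

\section{Further results}\label{Further}
We now allow general $A$ again, and identify the controls selected by the second order condition. The argument combines the covariance formulation of linear control \cite{Gattami,CGP} with Tsirelson's realization of Gram matrices by Clifford generators \cite{Tsirelson}.

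Let $X_0=(\langle f_i,f_l\rangle)_{i,l}$. Denote by $\mathcal S$ the set of real positive semidefinite matrix functions
\[
\Sigma=\begin{pmatrix}X&Z\\Z^\top&V\end{pmatrix}\in L^q\big(t_0,T;\mathbb R^{(n+k)\times(n+k)}\big)
\]
such that $V_{ii}\le1$ for $i\in\mathsf B$, $V_{il}=\delta_{il}$ for $i,l$ in the same $\mathsf A_j$, and $X$ is an absolutely continuous solution of
\begin{equation}\label{lyapunov}
\dot X=AX+XA^\top+BZ^\top+ZB^\top+\Pi,\qquad X(t_0)=X_0,
\end{equation}
where $\Pi=\sum_\mu(1+\tr C_\mu VC_\mu^\top)b_\mu b_\mu^\top$. Put
\[
\mathcal I(\Sigma)=\int_{t_0}^TL(t,\Sigma(t))dt+g(X(T)).
\]
The set $\mathcal S$ is closed and convex in $L^q$. By \eqref{CAR}, every real positive semidefinite matrix lies in the range of $\Gamma$, so $\mathcal I$ is convex and continuous on $\mathcal S$.

\begin{thm}\label{synthesis}
Assume {\rm(H1)--(H4)}, that $X_0$ is positive definite (so $t_0>0$), and that $\sum_\mu b_\mu b_\mu^\top\ge c_0I$ a.e.\ for some $c_0>0$.
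\begin{itemize}
\item[\rm(i)] For every $u\in\Uad$, the function $\Sigma_u=m(\Gamma(x_u,u))$ belongs to $\mathcal S$, and $\mathcal I(\Sigma_u)\le\J(u)$.
\item[\rm(ii)] For every $\Sigma\in\mathcal S$, the matrices $X(t)$ are invertible. Let $H=(V-Z^\top X^{-1}Z)^{1/2}$, and let $e_1,\dots,e_k\in\K_{t_0}$ be orthonormal and orthogonal to $f_1,\dots,f_n$. The linear controller
\begin{equation}\label{controller}
u=Z^\top X^{-1}x+H\eta,\qquad d\eta=-HB^\top X^{-1}x\,dt,\qquad\eta(t_0)=(\Psi(e_l))_{l=1}^k
\end{equation}
produces an admissible control with $\Gamma(x,u)=\Sigma$.
\item[\rm(iii)] A control $\bar u\in\Uad$ satisfies the second order necessary condition if and only if $\Sigma_{\bar u}$ minimizes $\mathcal I$ over $\mathcal S$ and $\J(\bar u)=\mathcal I(\Sigma_{\bar u})$. If $\J$ has a minimizing sequence bounded in $\LL^k$, in particular if no index is free, there is an optimal control of the form \eqref{controller}.
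\end{itemize}
\end{thm}
\begin{proof}
(i) Equation \eqref{lyapunov} follows from the It\^o isometry and the orthogonality of future increments of $W_\mu$ to $L^2(\Cl_t)$. The constraints on $V$ follow by applying $m$ to those on $u$.

On the Fock space $L^2(\Cl)$, $\alpha_{R_\nu}$ is the second quantization of $R_\nu$, so it converges weakly to the projection onto the vacuum. Hence, for $G=\Gamma(z)$, the bounded sequence $\alpha_{R_\nu}G$ converges to $m(G)$ weakly in $L^2$, and so weakly in $L^q$. A continuous convex function on a closed convex set is weakly lower semicontinuous. Thus (H4) gives $\Phi(m(G))\le\Phi(G)$, which proves (i).

(ii) For a unit vector $c\in\mathbb R^n$ let $\varphi=c^\top Xc$. Positivity of $\Sigma$ gives $|Xc|+|Z^\top c|\le\cC(|\Sigma|\varphi)^{1/2}$. Therefore
\[
\dot\varphi\ge c_0-\cC(|\Sigma|\varphi)^{1/2}\ge-\cC|\Sigma|\varphi ,
\]
and $X$ is uniformly positive definite by Gronwall's inequality.

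Solve the linear system formed by \eqref{controller} and \eqref{system}, with $\sigma_\mu$ replaced by $(1+\tr C_\mu VC_\mu^\top)^{1/2}$. By variation of constants, the entries of $(x(t),\eta(t))$ lie in $\Psi(\K_t)$. By \eqref{CAR}, $P=\Gamma(x,\eta)$ is then a numerical matrix. It satisfies
\[
\dot P=\mathcal AP+P\mathcal A^\top+\begin{pmatrix}\Pi&0\\0&0\end{pmatrix},\qquad
\mathcal A=\begin{pmatrix}A+BZ^\top X^{-1}&BH\\-HB^\top X^{-1}&0\end{pmatrix}.
\]
By \eqref{lyapunov}, $\operatorname{diag}(X,I)$ solves this equation with the same initial value, so $P=\operatorname{diag}(X,I)$. It follows that $\Gamma(x,u)=\Sigma$. In particular $u(t)\in U$, $\|u(t)\|_p^2=\tr V(t)$ and $\|C_\mu u\|_2^2=\tr C_\mu VC_\mu^\top$. Hence $u\in\Uad$ and $x$ solves \eqref{system}.

(iii) By (i) and (ii), $\inf_\Uad\J=\inf_{\mathcal S}\mathcal I$. The equivalence now follows from Theorem \ref{main}(i). A bounded minimizing sequence for $\J$ yields a minimizing sequence for $\mathcal I$ that is bounded in $L^q$. Any weak limit point minimizes $\mathcal I$ over $\mathcal S$, and (ii) turns it into an optimal control.
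\end{proof}

Finally, we examine the role of convexity in $\Gamma$. Fix a real polynomial $\psi$ of degree at most $q$. Let $\mathfrak P(\psi)$ be the family of all problems satisfying (H1) with $t_0=0$, $C_\mu=0$, $U=\Od^k$, $g=0$ and running cost
\[
m(z^\top Qz)+\sum_jm\big(\psi((c_j^\top z)^2)\big),\qquad z=(x,u).
\]
The dimensions, the symmetric matrix $Q$ and the finitely many real vectors $c_j$ are arbitrary. Let $\mathfrak P_{\rm cl}(\psi)$ be the same family with classical Brownian motion, expectation in place of $m$, and adapted $\mathbb R^k$-valued controls in $L^p$. Definition \ref{SOC} applies to it without change.

\begin{thm}\label{sharp}
The second order necessary condition implies optimality for every problem in $\mathfrak P(\psi)$ if and only if $\psi$ is convex on $[0,\infty)$. It does so for every problem in $\mathfrak P_{\rm cl}(\psi)$ if and only if $\psi$ is affine.
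\end{thm}
\begin{proof}
If $\psi$ is convex on $[0,\infty)$, Theorem \ref{main} applies to $\mathfrak P(\psi)$ by \eqref{examples}. If $\psi$ is affine, the classical cost is a quadratic polynomial in $u$, and $\J'(\bar u)=0$, $\J''\ge0$ imply optimality.

Suppose that $\psi$ is not convex on $[0,\infty)$. Let $r_0$ be the left endpoint of a component of $\{r>0:\psi''(r)<0\}$, so that $r_0=0$ or $\psi''(r_0)=0$. Put $\phi(r)=\psi(r)-\psi'(r_0)r$, and consider
\[
k=1,\qquad\J(u)=\int_0^Tm\big(\phi(u(t)^2)\big)dt,\qquad\bar u(t)=\sqrt{r_0/t}\;W_1(t).
\]
Then $\bar u(t)^2=r_0$. Along any admissible arc, $(u^\theta)^2-r_0$ is $O(\theta)$ in $L^q(0,T;L^q(\Cl))$, and it is $O(\theta^2)$ if $r_0=0$. Expanding $\phi$ at $r_0$ gives $\J(u^\theta)=\J(\bar u)+O(\theta^3)$ in both cases, so $\bar u$ satisfies the condition. However, $\phi(r)<\phi(r_0)$ for $r$ slightly larger than $r_0$, so $\sqrt{r/t}\,W_1(t)$ has smaller cost. In the classical problem the constant control $\sqrt{r_0}$ has the same properties.

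It remains to treat $\mathfrak P_{\rm cl}(\psi)$ when $\psi$ is convex on $[0,\infty)$ and not affine. Choose $r_0>0$ with $\psi''(r_0)>0$ and define $\phi$ as before. For small $\tau>0$, the function $\phi(s_1^2)+\phi(s_2^2)+\tau s_1s_2$ has a critical point $(\bar s_1,\bar s_2)$ near $(\sqrt{r_0},\sqrt{r_0})$ with positive definite Hessian. Take this function of the control as the running cost. The constant control $(\bar s_1,\bar s_2)$ satisfies the condition, while $(\bar s_1,-\bar s_2)$ has smaller cost.
\end{proof}

\begin{rem}\label{needed}
Two further features of Theorem \ref{main} cannot be dropped.

(a) \emph{Oddness.} If all self-adjoint controls are admitted, the scalar control $(\bar s_1,\bar s_2)$ in the last example still has zero first variation and nonnegative second variation, and it is not optimal.

(b) \emph{Curved arcs.} Let $k=2$, $\mathsf B=\{1,2\}$ and $\J(u)=\int_{t_0}^Tm(u_1u_2-u_1^2-u_2^2)dt$, where $u_1,u_2$ now denote the components of $u$. Put $\omega(t)=W_1(t)/\sqrt t$ and $\bar u=(\omega,\omega)$. For $u\in\Uad$,
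\[
\J'(\bar u)(u-\bar u)=\int_{t_0}^T\big(2-m(\omega u_1)-m(\omega u_2)\big)dt ,
\]
which is positive unless $u=\bar u$. A second order test restricted to the critical directions of the form $u-\bar u$, as in \cite{WW}, is therefore passed trivially. Yet the running cost is $-1$ at $\bar u$ and $-3$ at $(\omega,-\omega)$.
\end{rem}

\end{document}
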